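# OPTIMAL RATES IN GENERIC UNIFORM LAWS OF LARGE NUMBERS: A HILBERT SPACE BRACKETING APPROACH

Claude

*Autonomous unpublished manuscript*

**Summary.** A generic uniform law of large numbers turns scalar laws of large numbers into a uniform one, whatever the dependence in the data. We determine how much of a rate of convergence survives this step. The functions are separable and have integrable envelopes, the norming sequences are regular, and functions and marginal distributions may vary with time. Suppose that the strong law with norming $c_n$ holds for every sequence of scalar functions below the envelopes. We give a condition on the functions and marginals that implies the uniform strong law with norming $a_n$. If $c_n=O(a_n)$ and the envelopes satisfy a normalization and a moment condition, it is also necessary for the uniform law to hold for all such processes. For uniformly bounded, uniformly $\alpha$-Hölder functions on a $d$-dimensional cube, a nonincreasing scalar rate $r_n$ gives the uniform rate $r_n^{\min(1,2\alpha/d)}$, with a logarithmic factor if $d=2\alpha$. For scalar rates slower than that of the iterated logarithm, this loss cannot be reduced, not even in the logarithm. Heavy-tailed Hölder constants and monotone functions are treated as well.

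*Key words:* Uniform laws of large numbers, rates of convergence, dependent heterogeneous processes, Grothendieck's inequality.

## 1. INTRODUCTION

Uniform laws of large numbers (ULLNs) underlie most consistency proofs for nonlinear estimators, and their rates lead to rates for the estimators. For dependent and heterogeneous data it is convenient to have ULLNs that are *generic*, in that they use the data process only through scalar laws of large numbers (LLNs). Such results are due to Andrews [2] and Pötscher and Prucha [13]. In [14], Pötscher and Prucha unified them with the ULLN of Hoadley [7] by combining a basic ULLN with a truncation lemma. Newey [11] and Andrews [4] developed the related approach through stochastic equicontinuity.

The object of these results is

$$D_n=\sup_{\theta\in\Theta}\Big|\sum_{t=1}^n[q_t(z_t,\theta)-\mathrm Eq_t(z_t,\theta)]\Big|,$$

and their conclusion is that $D_n/n\to0$. The proofs in [14] follow Wald [16]: compactness and continuity reduce the supremum to finitely many bracketing functions. Two questions remain. Which conditions on the functions and the marginal distributions does a generic ULLN actually need? And if the scalar LLNs hold with a norming $c_n=o(n)$, what follows for $D_n$? Rescaling $q_t$ by $n/c_n$, as in comment (vi) of [14], does not answer the second question, because the rescaled functions generally violate the continuity assumptions.

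Two other lines of work come close. Adams and Nobel [1] and van Handel [15] dispense with compactness and continuity. Van Handel shows that separable, uniformly bounded universal Glivenko–Cantelli classes on a standard space have finite bracketing numbers, and hence are uniformity classes for convergent random measures. These results concern a fixed class and a limiting distribution, and they give no rate. Andrews [3] and Hansen [6] obtain rates for heterogeneous data and smooth classes, but they rely on moment inequalities derived from specific dependence conditions. That scalar rates can be lost in a supremum is known. For example, Neri [10] shows that Marcinkiewicz–Zygmund rates can fail for bounded, pairwise independent, identically distributed variables in $\ell_q$.

The present paper answers both questions for processes that obey the scalar LLN for *all* functions below a given envelope. This asks for more scalar LLNs than [14] does. They hold under the mixing conditions used there, and some such strengthening is unavoidable: rates for the bracketing functions of [14] alone imply no uniform rate at all.

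In Section 2 we replace Wald's finitely many brackets by brackets drawn from a ball in Hilbert space. Theorem 1 shows that the resulting functional determines the worst-case value of $\limsup D_n/a_n$ up to constant factors, under the regularity conditions stated there. It needs no topology on $\Theta$ and no stationarity or tightness. Section 3 derives explicit rates and shows that they are optimal. Section 4 contains further comments, and Section 5 returns to the example of [14]. The proofs are in the appendices.

## 2. HILBERT SPACE BRACKETS AND A BASIC UNIFORM LAW OF LARGE NUMBERS

### 2.1. The bracketing functional

Let $(Z,\mathcal B)$ be a measurable space and $\Theta$ a nonempty set. Let $q_t:Z\times\Theta\to\mathbb R$ be measurable in $z$, let $w_t:Z\to(0,\infty)$ be measurable, and let $H_t$ be the distribution of $z_t$. We call $(q_t,w_t,H_t)_{t\in\mathbb N}$ the *model*. It leaves the joint distribution of the $z_t$ open. We write $H_tf=\int f\,dH_t$ and $\bar f_t=f_t-H_tf_t$.

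**Assumption 1.** (a) $|q_t(z,\theta)|\le w_t(z)$ and $H_tw_t<\infty$.

(b) There is a countable $\Theta_0\subseteq\Theta$ such that each $\theta$ admits a sequence $\theta_k\in\Theta_0$ with $q_t(z,\theta_k)\to q_t(z,\theta)$ for all $t$ and $z$.

By dominated convergence, the supremum in $D_n$ may then be taken over $\Theta_0$.

A positive nondecreasing sequence $(a_n)$ is *regular* if there is a constant $C_a$ with $\sum_{k=0}^m a_{2^k}\le C_a\,a_{2^{m-1}}$ for all $m\ge1$. Regular sequences tend to infinity. A sequence is regular if, for instance, $a_n/\sqrt n$ is nondecreasing and $a_n/n$ is nonincreasing. **Throughout, $(c_n)$ and $(a_n)$ are regular**, and $r_n=c_n/n$.

**Definition 1.** A *test* is a sequence $F=(F_t)$ of measurable maps $Z\to\ell_2$ with $\|F_t\|\le w_t$. It is *scalar* if it is real-valued. We put $S_nF=\sum_{t\le n}\bar F_t(z_t)$.

**Assumption A.** $S_nf/c_n\to0$ a.s. for every scalar test $f$.

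The null set may depend on $f$. No moment bound for $S_nf$ is assumed.

**Definition 2.** Let $T\subseteq\Theta$ be finite. For $i=(\theta,\sigma)\in I=T\times\{-1,1\}$ put $g_{it}=\sigma\bar q_t(\cdot,\theta)$. A *bracket system* for $T$ of order $n$ consists of finitely many tests $F^j$, probability weights $\mu_j$, times $m_{ij}\in\{1,\dots,n\}$, vectors $v_{ij}\in\ell_2$ and constants $\gamma_{it}\ge0$ such that, for $i\in I$ and $t\le n$,

$$g_{it}\le u_{it}+\gamma_{it}\quad H_t\text{-a.e.},\qquad\text{where}\quad u_{it}=\sum_j\mu_j\mathbf 1(t\le m_{ij})\langle v_{ij},\bar F^j_t\rangle. \tag{1}$$

Its *width* is $W=\max_i\sum_{t\le n}\gamma_{it}$ and its *radius* is $R=\max_{i,j}c_{m_{ij}}\|v_{ij}\|$. For $\varepsilon>0$ let

$$\Phi_n(\varepsilon)=\sup_T\,\inf\,(W+\varepsilon R),\qquad \Lambda=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{\Phi_n(\varepsilon)}{a_n}\in[0,\infty],$$

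where the infimum is over all bracket systems for $T$ of order $n$.

These quantities depend only on the model and the norming sequences. The definition makes sense for any family $q$ of integrable functions, and we then write $\Phi_n(\varepsilon;q)$. All our upper estimates follow from four rules.

**Lemma 1.**

*(a) $\Phi_n(\varepsilon;q+q')\le\Phi_n(\varepsilon;q)+\Phi_n(\varepsilon;q')$.*

*(b) If $|q_t(\cdot,\theta)|\le e_t\le\beta w_t$ for all $\theta$, with $e_t$ measurable, then $\Phi_n(\varepsilon;q)\le2\sum_{t\le n}H_te_t+\beta\varepsilon c_n$.*

*(c) If $q_t(\cdot,\theta)=\langle v_\theta,F_t\rangle$ for a test $F$ and vectors with $\|v_\theta\|\le\beta$, then $\Phi_n(\varepsilon;q)\le\beta\varepsilon c_n$. This applies if each sequence $(q_t(\cdot,\theta))_t$ is zero or one of $f^1,\dots,f^N$, where $\sum_l(f^l_t)^2\le\beta^2w_t^2$.*

*(d) Suppose that each $\theta$ admits parameters $\theta^-,\theta^+$ of a family $q'$ with $q'_t(\cdot,\theta^-)\le q_t(\cdot,\theta)\le q'_t(\cdot,\theta^+)$ and $\sum_{t\le n}H_t[q'_t(\cdot,\theta^+)-q'_t(\cdot,\theta^-)]\le W$. Then $\Phi_n(\varepsilon;q)\le\Phi_n(\varepsilon;q')+W$.*

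**Remark 1.** Parts (a) and (b) give a quantitative form of the truncation principle of [14], in which the truncation may depend on $n$ and $\varepsilon$. Part (d) is Wald's step. By part (c), $N$ brackets cost only a factor $\sqrt N$, and infinitely many may have a finite cost.

### 2.2. The basic uniform law and its converse

The next assumption is used only for the converse.

**Assumption B.** (a) There is an $M<\infty$ with $H_tw_t\le Mw_t(z)$ for all $t$ and $z$.

(b) $c_n=O(a_n)$.

(c) Either $\sum_tH_t\min\{w_t^2/c_t^2,\,w_t/c_t\}<\infty$, or the $w_t$ are uniformly bounded and $c_n/\sqrt{n\log\log n}\to\infty$.

Parts (a) and (c) hold if $w_t\ge1$, $\sup_tH_tw_t^p<\infty$ and $\sum_tc_t^{-p}<\infty$ for some $p\in[1,2]$. Part (c) ensures that independent data satisfy Assumption A.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Every process with marginals $(H_t)$ that satisfies Assumption A has*
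$$\limsup_{n\to\infty}D_n/a_n\le C_a\Lambda\quad\text{a.s.}$$

*(b) If Assumption B holds, there is a process with marginals $(H_t)$ that satisfies Assumption A and has*
$$\limsup_{n\to\infty}D_n/a_n\ge\frac{\Lambda}{4(1+M)}\quad\text{a.s.}$$

*Hence, under Assumptions 1 and B, Assumption A implies $D_n=o(a_n)$ a.s. for all processes with these marginals if and only if $\Lambda=0$. It implies $D_n=O(a_n)$ a.s. for all of them if and only if $\Lambda<\infty$.*

**Remark 2.** (i) For $a_n=c_n=n$ the theorem identifies the models, among those satisfying Assumptions 1 and B, that admit a generic strong ULLN.

(ii) Part (a) rests on a small-ball form of Grothendieck's inequality, Lemma A1. In substance this is Maurey's extension of Grothendieck's theorem to exponents below one, and our proof adapts the classical Gaussian truncation argument; see [8] and the survey [12]. The sampling argument in Lemma A2(b) is of the kind used for the Stein–Nikishin maximal theorems.

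(iii) Part (b) is proved by duality. Edmonds, Nikolov and Ullman [5] used the dual of an approximate Hilbert space factorization norm in a similar way, to construct hard distributions in differential privacy. Here the approximation is one-sided, all marginals are prescribed, and all sample sizes must be controlled along one path. The mixtures and the times $m_{ij}$ in Definition 2 are what make the two bounds match.

## 3. SUFFICIENT CONDITIONS AND OPTIMAL RATES

We first relate Theorem 1 to Wald's technique. Let $N_n(\delta)$ be the least number of sets covering $\Theta$ such that every finite subset $T$ of one of them satisfies $\sum_{t\le n}H_t(\max_Tq_t-\min_Tq_t)\le n\delta$. Taking these maxima and minima as brackets in Lemma 1(c) and (d) gives

$$\Phi_n(\varepsilon)\le n\delta+\varepsilon c_n\sqrt{2N_n(\delta)}. \tag{2}$$

Theorem 1(a) with $a_n=n$ yields the following.

**Corollary 1.** *Under Assumptions 1 and A, if $r_n^2N_n(\delta)=O(1)$ for every $\delta>0$, then $D_n/n\to0$ a.s.*

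Under the conditions of Theorems 1 or 2 of [14], $N_n(\delta)$ stays bounded as $n\to\infty$. This follows from compactness and (A.1)–(A.2) of that paper, applied to the truncated functions where necessary. Corollary 1 allows $N_n(\delta)$ to grow.

We turn to rates.

**Assumption 2.** The sequence $r_n$ is nonincreasing, $r_1\le1$, and $\sup_nn^{-1}\sum_{t\le n}H_tw_t<\infty$.

Each of the following conditions comes with a function $\phi$ on $(0,1]$. In the first two, $\Theta=[0,1]^d$ and $0<\alpha\le1$.

**(I)** $|q_t(z,\theta)-q_t(z,\theta')|\le w_t(z)|\theta-\theta'|^\alpha$. Here

$$\phi(s)=\begin{cases}s,& d<2\alpha,\\ s\log(e/s),& d=1,\ \alpha=1/2,\\ s\sqrt{\log(e/s)},& d=2,\ \alpha=1,\\ s^{2\alpha/d},& d>2\alpha.\end{cases}$$

**(II)** $w_t\equiv1$ and $|q_t(z,\theta)-q_t(z,\theta')|\le b_t(z)|\theta-\theta'|^\alpha$, where $b_t$ is finite and measurable. For some $p>0$ and $C<\infty$ we have $n^{-1}\sum_{t\le n}H_t(b_t>x)\le Cx^{-p}$ for all $n$ and $x>0$, and $\kappa=2\alpha p/(2\alpha p+d)$ differs from $2\alpha/d$. Here $\phi(s)=s^{\min(\kappa,\,2\alpha/d)}$.

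**(III)** $\Theta\subseteq\mathbb R$ and $q_t(z,\cdot)$ is nondecreasing. Here $\phi(s)=s\log(e/s)$.

**Theorem 2.** *Let Assumptions 1 and 2 and one of the conditions (I)–(III) hold.*

*(a) Under Assumption A, $D_n/n=o(\phi(r_n))$ a.s.*

*(b) Suppose that $c_n/\sqrt{n\log\log n}\to\infty$, $c_n=O(a_n)$ and $\liminf_na_n/(n\phi(r_n))=0$. Then there is a model satisfying the same assumptions and condition, with $w_t\equiv1$ and with $q_t$ and $H_t$ not depending on $t$, and a process satisfying Assumption A, such that $\limsup_nD_n/a_n=\infty$ a.s.*

**Remark 3.** (i) For Lipschitz functions under (I), the optimal rate is $r_n$ for one parameter, $r_n\sqrt{\log(e/r_n)}$ for two, and $r_n^{2/d}$ for $d\ge3$. The bound (2) gives only $r_n^{2/(d+2)}$. When $d<2\alpha$ nothing is lost, and the hypotheses of part (b) cannot be met.

(ii) The two cases with $d=2\alpha$ have different logarithmic factors, although $\Theta$ has covering numbers of the same order in the metric $|\theta-\theta'|^\alpha$.

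(iii) Condition (II) is handled by truncation. It needs LLNs only for bounded functions, and $b_t$ need not be integrable.

## 4. ADDITIONAL COMMENTS

(i) *Rates for the bracketing functions of [14] do not suffice.* Let $\Theta=[0,1]$ and let $z_t\equiv z$ be one symmetric random sign. Let $h_j$ be the tent function with slopes $\pm1$ on $[2^{-j},2^{1-j}]$. Take $0=n_0<n_1<\cdots$ with $n_j\ge2n_{j-1}$, and put $q_t(z,\theta)=\theta+zh_j(\theta)$ for $n_{j-1}<t\le n_j$. These functions are uniformly bounded, uniformly Lipschitz and nondecreasing, so their suprema and infima over balls are their values at fixed points. For each fixed point only finitely many centered summands are nonzero. The pointwise and local LLNs therefore hold with every norming $c_n\to\infty$. Yet $D_{n_j}/n_j\ge2^{-j-2}$, and $n_j$ may grow as fast as we please.

(ii) *Some rate is always available.* If $S_nf/n\to0$ a.s. for all scalar tests, then Assumption A holds with some $r_n\downarrow0$, by Lemma A5. Theorem 2(a) thus gives a rate even if none is assumed. The premise holds under the mixing Assumption 5 of [14] with $w_t=1+\sup_\theta|q_t|$, by the argument of Lemma A5 of that paper.

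(iii) *Meaning of optimality.* The lower bounds limit what can be deduced from Assumption A. A particular process, such as an independent one, may do better. The processes in Theorem 2(b) are identically distributed, but we do not claim that they can be taken stationary.

(iv) The theorems of [14] also assert equicontinuity of the averaged expectations. That assertion has no counterpart in Theorem 1, where $\Theta$ carries no topology.

## 5. EXAMPLE

Section 5 of [14] treats a criterion of the form

$$q((y,x),\theta)=\min\{\beta,|y-g(x)\theta|\}\,h(x),$$

where $\beta>0$, $g$ is measurable, and $h\ge0$ is bounded and measurable. There, $D_n/n\to0$ is shown for a compact interval $\Theta$ and an asymptotically stationary, strongly mixing process. The mixing coefficients are $O(m^{-1-\eta})$ for some $\eta>0$. We keep only this last condition and take $\Theta=\mathbb R$.

If $g(x)\ne0$, put $u=|g(x)|(\theta-y/g(x))$, $q^1=\min(\beta,u^+)h$ and $q^2=-\min(\beta,u^-)h$. If $g(x)=0$, put $q^1=q$ and $q^2=0$. Then $q=q^1-q^2$. Both parts are continuous and nondecreasing in $\theta$, and they have a constant envelope.

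For a bounded scalar test, $\bar f_t(z_t)$ is an $L_2$-mixingale of size $-1/2$ with bounded constants. By McLeish's convergence theorem [9], $\sum_t\bar f_t(z_t)/c_t$ converges a.s. whenever $\sum_tc_t^{-2}<\infty$. Kronecker's lemma then gives Assumption A with $c_n=\sqrt n(1+\frac12\log n)$. Theorem 2(a), applied to $q^1$ and $q^2$, yields

$$\sup_{\theta\in\mathbb R}\Big|n^{-1}\sum_{t=1}^n[q(z_t,\theta)-\mathrm Eq(z_t,\theta)]\Big|=o(n^{-1/2}\log^2n)\quad\text{a.s.}$$

The marginal distributions are arbitrary.

## APPENDIX A

**Proof of Lemma 1.** (a) Take two systems with radii $R,R'>0$; a sum $u$ of radius zero vanishes and can be dropped. Concatenate the lists of tests. Multiply the weights by $R/(R+R')$ and $R'/(R+R')$ respectively, and divide the vectors by the same numbers. This represents $u+u'$ with radius $R+R'$. Add the constants $\gamma_{it}$.

(b) We have $\pm\bar q_t\le\bar e_t+2H_te_t$, and $(e_t/\beta)$ is a test.

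(c) Use the single test $F$, the time $n$ and the vectors $\sigma v_\theta$. In the special case take $F=(f^1,\dots,f^N)/\beta$.

(d) Let $\gamma_t=H_t[q'_t(\cdot,\theta^+)-q'_t(\cdot,\theta^-)]$. Then $\pm\bar q_t(\cdot,\theta)\le\pm\bar q'_t(\cdot,\theta^\pm)+\gamma_t$. ∎

**Lemma A1.** *Let $X$ be a measurable space and $F:X\to\ell_2$ measurable with $\|F\|\le1$. There are a probability space $(\Xi,Q)$ and a jointly measurable function $f_\xi(x)\in[-1,1]$ such that, for every finite signed measure $\nu$ on $X$,*
$$Q\big(|\nu f_\xi|\ge\|\nu F\|/64\big)\ge1/8.$$

*Proof.* Let $\Gamma$ be the law of a sequence $(g_l)$ of independent standard normal variables, and identify $L_2(\Gamma)$ with $\ell_2$. Put $F_0=F$. Given $F_j$ with $\|F_j\|\le1$, let $G_j(g,x)=\sum_lg_lF_{j,l}(x)$, with value zero where the series diverges. Let $h_j$ be $G_j/8$ clipped to $[-1,1]$, and put
$$F_{j+1}(x)=16\,(G_j-8h_j)(\cdot,x)\in L_2(\Gamma).$$
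Since $|G_j-8h_j|=(|G_j|-8)^+\le G_j^2/32$, we have $\|F_{j+1}\|\le\sqrt3/2\le1$. Take symmetric signs $\sigma_j$, independent of each other and of $g$, and set
$$\xi=(g,\sigma),\qquad f_\xi=\sum_{j\ge0}2^{-j-1}\sigma_jh_j(g,\cdot).$$

Fix $\nu$ and put $y_j=\|\nu F_j\|$. We may assume $y_0>0$. The $y_j$ are bounded, so there is a first $j$ with $y_{j+1}\le2y_j$. For this $j$ we have $y_j\ge2^jy_0$.

Under $\Gamma$, the variable $\nu G_j$ is $N(0,y_j^2)$, so $|\nu G_j|\ge y_j/2$ with probability at least $1/2$. The variable $\nu G_j-8\nu h_j$ has $L_2$-norm $y_{j+1}/16\le y_j/8$, so its modulus exceeds $y_j/4$ with probability at most $1/4$. Hence $\Gamma(|\nu h_j|\ge2^jy_0/32)\ge1/4$. Given $g$ and the other signs, at least one value of $\sigma_j$ gives $|\nu f_\xi|\ge2^{-j-1}|\nu h_j|$. ∎

Write $Y_l(F)=\sup_{m\ge l}\|S_mF\|/c_m$.

**Lemma A2.** *Let Assumptions 1 and A hold.*

*(a) $Y_l(F)\to0$ a.s. as $l\to\infty$, for every test $F$.*

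*(b) If $F^\xi$, $\xi\in[0,1]$, are tests that are jointly measurable in $(\xi,z)$, then $\int_0^1Y_l(F^\xi)\,d\xi\to0$ a.s.*

*Proof.* (a) Apply Lemma A1 on $X=\mathbb N\times Z$ to $F_t(z)/w_t(z)$, and multiply the resulting functions by $w_t$. This gives scalar tests $f^\xi$. The choice $\nu=\sum_{t\le n}\delta_t\otimes[w_t\cdot(\delta_{z_t}-H_t)]$ shows that, for every $n$ and every sample path,
$$Q(|S_nf^\xi|\ge\|S_nF\|/64)\ge1/8.$$
By Assumption A and Fubini's theorem, almost every path has $S_nf^\xi/c_n\to0$ for $Q$-almost all $\xi$, hence in $Q$-probability. On such a path $\|S_nF\|/c_n\to0$.

(b) For any sequence $(\xi_i)$, the direct sum $G_t=\frac12(i^{-2/3}F_t^{\xi_i})_{i\ge1}$ is a test, because $\sum_ii^{-4/3}\le4$. By (a), $\sup_ii^{-2/3}Y_1(F^{\xi_i})\le2Y_1(G)<\infty$ a.s.

Now let the $\xi_i$ be independent and uniform. By Fubini's theorem, for almost every path, almost every sequence $(\xi_i)$ has $Y_1(F^{\xi_i})\le i$ eventually. The second Borel–Cantelli lemma gives $\sum_i\mathrm{Leb}\{\xi:Y_1(F^\xi)>i\}<\infty$, so $Y_1(F^\xi)$ is integrable in $\xi$. By (a) and Fubini's theorem, almost every path also has $Y_l(F^\xi)\downarrow0$ for almost all $\xi$. Dominated convergence finishes the proof. ∎

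**Proof of Theorem 1(a).** Let $\Lambda<\lambda<\infty$, and choose $\varepsilon$ with $\limsup_n\Phi_n(\varepsilon)/a_n<\lambda$. For $k\ge1$ put $B_k=(2^{k-1},2^k]$ and
$$M_k(T)=\max_{n\in B_k}\sup_{\theta\in T}\Big|\sum_{2^{k-1}<t\le n}\bar q_t(z_t,\theta)\Big|.$$
By Assumption 1, $M_k(\Theta)$ is finite and there are finite sets $T_k$ with $\mathrm P(M_k(\Theta)>M_k(T_k)+1)\le2^{-k}$. For all large $k$, choose a bracket system for $T_k$ of order $2^k$ with $W_k+\varepsilon R_k\le\lambda a_{2^k}-1$.

Divide $[0,1]$ into intervals whose lengths are the weights $\mu_j$ of the $k$th system. For $t\in B_k$ and $\xi$ in the $j$th interval, let $F^\xi_t$ be the $t$th function of its $j$th test. Put $F^\xi_t=0$ for the finitely many remaining $t$.

Let $l=2^{k-1}$, and sum (1) over $l<t\le n$. Only terms with $m_{ij}>l$ contribute. For these,
$$\|v_{ij}\|\,\|S_{n\wedge m_{ij}}F^\xi-S_lF^\xi\|\le2\|v_{ij}\|c_{m_{ij}}Y_l(F^\xi)\le2R_kY_l(F^\xi).$$
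Therefore
$$M_k(T_k)\le W_k+2R_k\int_0^1Y_{2^{k-1}}(F^\xi)\,d\xi\quad\text{a.s.}$$
By Lemma A2(b) and the Borel–Cantelli lemma, $M_k(\Theta)\le\lambda a_{2^k}$ for all large $k$, a.s. For $n\in B_m$ it follows that
$$D_n\le O(1)+\lambda\sum_{k\le m}a_{2^k}\le O(1)+\lambda C_aa_n.$$
Divide by $a_n$, let $n\to\infty$, and then let $\lambda\downarrow\Lambda$. ∎

For the converse we need one more notion. A *perturbation of order $n$* consists of finitely many labels $i$ with probabilities $\pi_i>0$, and probability measures $H_{it}$ with $\sum_i\pi_iH_{it}=H_t$ for $t\le n$. It has *size* $\varepsilon$ if, for all scalar tests $f$,
$$\sum_i\pi_i\max_{m\le n}c_m^{-1}\Big|\sum_{t\le m}(H_{it}-H_t)f_t\Big|\le\varepsilon.$$
It has *gain* $G$ if labels of total probability at least $1/2$ each admit a $\theta$ with $|\sum_{t\le n}(H_{it}-H_t)q_t(\cdot,\theta)|\ge G$.

**Lemma A3.** *Let Assumptions 1 and B(a) hold, and put $L=1+M$. If $G>0$ and $\Phi_n(\varepsilon)>4LG+L\varepsilon c_n$, there is a perturbation of order $n$, size $\varepsilon$ and gain $G$.*

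*Proof.* Fix a finite $T$ for which the infimum in Definition 2 exceeds $4LG+L\varepsilon c_n$. For arrays $h=(h_{it})_{i\in I,\,t\le n}$ with $h_{it}\in L_1(H_t)$, define
$$V(h)=\inf\Big\{\sum_tH_te_t+\max_i\sum_t\gamma_{it}+\varepsilon R\Big\}.$$
The infimum is over integrable functions $e_t\ge0$, constants $\gamma_{it}\ge0$, and sums $u$ as in (1) of radius $R$, subject to $h_{it}\le u_{it}+\gamma_{it}+e_t$ a.e. As in Lemma 1(a), $V$ is sublinear. Moreover $0\le V(h)\le\sum_{i,t}H_t|h_{it}|$. Write $V_0=V(g)$.

*Step 1: $V_0>2G$.* Take $(e,\gamma,u)$ admissible for $g$. Put $E_t=\{e_t\le Lw_t\}$ and $e'_t=\min(e_t,Lw_t)$. Since $|g_{it}|\le Lw_t$,
$$g_{it}\le u_{it}\mathbf 1_{E_t}+e'_t+\gamma_{it}. \tag{A.1}$$
Off $E_t$ we have $-u_{it}\le\gamma_{it}+2e_t$. As $H_tu_{it}=0$, this gives $H_t(u_{it}\mathbf 1_{E_t})\le\gamma_{it}+2H_te_t$. The mean of the right side of (A.1) thus lies in $[0,\,2\gamma_{it}+3H_te_t]$.

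The functions $\bar F^j_t\mathbf 1_{E_t}/L$ and $e'_t/L$, extended by zero for $t>n$, are tests. Centering the right side of (A.1) therefore gives a bracket system of radius at most $LR+Lc_n$ and width at most $2\max_i\sum_t\gamma_{it}+3\sum_tH_te_t$. Since $L\ge2$, the infimum in Definition 2 is at most $2LV_0+L\varepsilon c_n$. The claim follows.

*Step 2: duality.* By the Hahn–Banach theorem there is a linear functional $\Psi\le V$ with $\Psi(g)=V_0$. It is continuous, so $\Psi(h)=\sum_{i,t}H_t(h_{it}\rho_{it})$ with bounded functions $\rho_{it}$. We apply $\Psi\le V$ to four kinds of arrays.

- Arrays $h\le0$ show that $\rho_{it}\ge0$.
- Arrays $h_{it}=e_t\ge0$ show that $\sum_i\rho_{it}\le1$.
- Let $\beta_i=\max_tH_t\rho_{it}$ be attained at $t_i$. The array $h_{it}=\mathbf 1(t=t_i)$ shows that $\sum_i\beta_i\le1$.
- Arrays $h_{it}=\pm c_{m_i}^{-1}\mathbf 1(t\le m_i)\bar f_t$, with sign depending on $i$, show that every scalar test satisfies

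$$\sum_i\max_{m\le n}c_m^{-1}\Big|\sum_{t\le m}H_t(f_t\bar\rho_{it})\Big|\le\varepsilon. \tag{A.2}$$

*Step 3: the perturbation.* Put $U_i=\sum_tH_t(g_{it}\rho_{it})$, so that $\sum_iU_i=V_0$. Let $I'=\{i:U_i>\beta_iV_0/2\}$ and $U=\sum_{i\in I'}U_i$. Then $U\ge V_0/2$. Give $i\in I'$ the probability $U_i/(2U)$, and add a label $0$ with probability $1/2$. Define
$$\frac{dH_{it}}{dH_t}=1+\frac{V_0}{2U_i}\bar\rho_{it}\quad(i\in I'),\qquad \frac{dH_{0t}}{dH_t}=1-\frac{V_0}{2U}\sum_{i\in I'}\bar\rho_{it}.$$
These functions are nonnegative, because $\bar\rho_{it}\ge-\beta_i$ and $\sum_{i\in I'}\bar\rho_{it}\le1$. They integrate to one, and their mixture equals one. By (A.2) the size is at most $V_0\varepsilon/(2U)\le\varepsilon$. Since $H_tg_{it}=0$, each $i\in I'$ has $\sum_t(H_{it}-H_t)g_{it}=V_0/2>G$. ∎

**Lemma A4.** *Let Assumptions 1, B(b) and B(c) hold, and let $0\le\lambda_0\le\infty$. Suppose that for all $\varepsilon>0$ and $\lambda<\lambda_0$ there are perturbations of arbitrarily large order $n$ with size $\varepsilon$ and gain $\lambda a_n$. Then some process with marginals $(H_t)$ satisfies Assumption A and has $\limsup D_n/a_n\ge\lambda_0$ a.s.*

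*Proof.* Let $\lambda_j\uparrow\lambda_0$ strictly, and put $n_0=0$. Choose perturbations $(H^j_{it})$ of increasing orders $n_j$, with size $2^{-j}$ and gain $\lambda_ja_{n_j}$, such that $\sum_{t\le n_{j-1}}H_tw_t\le2^{-j}a_{n_j}$. Draw their labels $i_j$ independently. Given the labels, let the $z_t$ be independent, with law $\tilde H_t=H^j_{i_jt}$ for $n_{j-1}<t\le n_j$. Then $z_t$ has marginal $H_t$.

We first show that, conditionally on almost every sequence of labels, each scalar test satisfies
$$\sum_{t\le m}[f_t(z_t)-\tilde H_tf_t]=o(c_m)\quad\text{a.s.} \tag{A.3}$$
Under the first alternative in B(c), the series there is a.s. finite with $\tilde H_t$ in place of $H_t$. Split $f_t/c_t$ according to whether $w_t\le c_t$. One part has summable variances and the other has summable absolute means. Kolmogorov's convergence theorem and Kronecker's lemma give (A.3). Under the second alternative, Hoeffding's maximal inequality bounds the probability that one of the first $2^k$ partial sums exceeds $\delta c_{2^{k-1}}$ in modulus by $2\exp(-\delta^2c_{2^{k-1}}^2/(C2^k))$. This is summable in $k$, and (A.3) follows again.

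Next fix a scalar test, and put
$$X_j=\max_{m\le n_j}c_m^{-1}\Big|\sum_{t\le m}(H^j_{i_jt}-H_t)f_t\Big|.$$
Since $\mathrm EX_j\le2^{-j}$, we have $\sum_jX_j<\infty$ a.s. By dominated convergence,
$$c_m^{-1}\Big|\sum_{t\le m}(\tilde H_t-H_t)f_t\Big|\le2\sum_jX_j\frac{c_{m\wedge n_j}}{c_m}\to0.$$
Together with (A.3), this proves Assumption A.

By the second Borel–Cantelli lemma, infinitely many labels $i_j$ realize the gain. Let $\theta_j$ be a corresponding parameter, chosen arbitrarily for the other $j$. When the gain is realized,
$$D_{n_j}\ge\lambda_ja_{n_j}-\Big|\sum_{n_{j-1}<t\le n_j}[q_t(z_t,\theta_j)-\tilde H_tq_t(\cdot,\theta_j)]\Big|-\sum_{t\le n_{j-1}}[w_t(z_t)+H^j_{i_jt}w_t].$$
Given the labels, the functions $q_t(\cdot,\theta_j)$, $n_{j-1}<t\le n_j$, form a single test. The middle term is therefore $o(a_{n_j})$ a.s., by (A.3) and B(b). The last term has mean at most $2^{1-j}a_{n_j}$, so it is also $o(a_{n_j})$ a.s. ∎

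**Proof of Theorem 1(b).** Let $0<\lambda<\Lambda/(4L)$. As $\Phi_n$ is nondecreasing, $\limsup_n\Phi_n(\varepsilon)/a_n\ge\Lambda$ for every $\varepsilon$. By B(b), for every sufficiently small $\varepsilon$ there are infinitely many $n$ with $\Phi_n(\varepsilon)>4L\lambda a_n+L\varepsilon c_n$. Lemma A3 gives perturbations of size $\varepsilon$ and gain $\lambda a_n$. For $\lambda\le0$ the trivial perturbation serves. Now apply Lemma A4 with $\lambda_0=\Lambda/(4L)$. ∎

**Lemma A5.** *Let Assumption 1 hold. If $S_nf/n\to0$ a.s. for all scalar tests, then Assumption A holds for a regular sequence with $1\ge r_n\downarrow0$.*

*Proof.* We claim that $\sup_f\mathrm P(\sup_{m\ge l}|S_mf|/m>\eta)\to0$ as $l\to\infty$, for each $\eta>0$. Otherwise there are $\delta>0$, successive intervals $[l_j,l'_j]$ and scalar tests $f^j$ with
$$\mathrm P\Big(\max_{l_j\le m\le l'_j}|S_mf^j|/m>\eta\Big)>\delta.$$
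We can take $l_j$ so large that $2\sum_{t\le l'_{j-1}}(w_t(z_t)+H_tw_t)$ exceeds $\eta l_j/2$ with probability less than $\delta/2$. Let $f_t=f_t^j$ for $l'_{j-1}<t\le l'_j$. Then $\mathrm P(\sup_{m\ge l_j}|S_mf|/m>\eta/2)>\delta/2$ for all $j$, a contradiction.

Now choose increasing integers $l_j$ such that the supremum in the claim is at most $2^{-j}$ for $\eta=4^{-j}$. Put $s_n=2^{-j}$ on $[l_j,l_{j+1})$ and $s_n=1$ for $n<l_1$. The Borel–Cantelli lemma gives $S_nf=o(ns_n)$ a.s. Take $c_n=\sqrt n\max_{m\le n}s_m\sqrt m$. Then $c_n\ge ns_n$, $c_n/\sqrt n$ is nondecreasing, and $c_n/n\downarrow0$. ∎

## APPENDIX B

**Proof of Theorem 2(a).** Let $\varepsilon\le1$ and $s=\varepsilon r_n$. Constants $C$ do not depend on $n$ or $\varepsilon$. We show that
$$\Phi_n(\varepsilon)\le Cn\phi(s). \tag{B.1}$$

This suffices. In each case $\phi$ is nondecreasing and $\phi(s)/s$ is nonincreasing. Hence $\phi(r_n)/r_n$ is nondecreasing in $n$, and it at most doubles from $n$ to $2n$, since $r_{2n}\ge r_n/2$. So $a_n=n\phi(r_n)$ is regular. Also $\sup_{r\le1}\phi(\varepsilon r)/\phi(r)\to0$ as $\varepsilon\to0$. Thus $\Lambda=0$, and Theorem 1(a) applies.

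*A chaining bound.* Put $\tau=d/(2\alpha)$. Let $\psi(s)$ be $s$, $s\log(e/s)$ or $s^{1/\tau}$ according as $\tau<1$, $\tau=1$ or $\tau>1$. Suppose that $|q_t|\le e_t\le w_t$, that $q_t(z,\cdot)$ has Hölder constant $Be_t(z)$ with $B\ge1$, and that $\sum_{t\le n}H_te_t\le Cn\eta$.

Take grids $T_j$ with $|T_j|\le C(B2^j)^{2\tau}$ such that every $\theta$ has a point $x\in T_j$ with $B|\theta-x|^\alpha\le2^{-j}$. Let $x_J$ be a nearest point to $\theta$ in $T_J$, and let $x_{j-1}$ be a nearest point to $x_j$ in $T_{j-1}$, with ties broken by a fixed rule. Suppressing $t$ and $z$,
$$q(\theta)=q(x_0)+\sum_{j=1}^J[q(x_j)-q(x_{j-1})]+[q(\theta)-q(x_J)].$$
The $j$th difference is determined by $x_j$ and is bounded by $2^{1-j}w_t$. The last term is bounded by $2^{-J}e_t$. Lemma 1(a)–(c) gives
$$\Phi_n(\varepsilon)/n\le C\Big(\eta2^{-J}+sB^\tau\sum_{j=0}^J2^{j(\tau-1)}\Big).$$
Optimizing over $J$, we obtain
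$$\Phi_n(\varepsilon)/n\le C\eta\,\psi(sB^\tau/\eta)\qquad\text{if } sB^\tau\le\eta. \tag{B.2}$$

*Condition (I).* With $B=\eta=1$, (B.2) is (B.1), except when $d=2$ and $\alpha=1$. In that case extend $q_t(z,\cdot)$ by reflection to a function with period 2 in each coordinate. Parseval's identity, applied to the function and its gradient, shows that the Fourier coefficients satisfy
$$\sum_{k\in\mathbb Z^2}(1+|k|^2)|\hat q_t(z,k)|^2\le2w_t(z)^2.$$
Averaging over $\theta+[-s,s]^2$ changes the function by at most $2sw_t$. It multiplies the coefficients by numbers $m(k)$ with $|m(k)|\le\min\{1,1/(s|k|)\}$, so that $\sum_km(k)^2/(1+|k|^2)\le C\log(e/s)$.

Let $F_t$ consist of the real and imaginary parts of $[(1+|k|^2)/2]^{1/2}\hat q_t(z,k)$. This is a test, and the averaged function equals $\langle v_\theta,F_t\rangle$ with $\|v_\theta\|^2\le C\log(e/s)$. Lemma 1(a)–(c) gives (B.1).

*Condition (II).* Split $q_t$ over the sets $\{b_t\le1\}$, indexed by $m=0$, and $\{2^{m-1}<b_t\le2^m\}$, $m\ge1$. The $m$th part has $B=2^m$ and $\eta=2^{-mp}$. Put $s_m=s2^{m(p+\tau)}$, and let $m^*$ be the last $m$ with $s_m\le1$. Since $\kappa=p/(p+\tau)$, we have $2^{-mp}=(s/s_m)^\kappa$. Use (B.2) for $m\le m^*$ and Lemma 1(b) on $\{b_t>2^{m^*}\}$. This gives
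$$\Phi_n(\varepsilon)/n\le Cs^\kappa\Big(1+\sum_{m\le m^*}\psi(s_m)s_m^{-\kappa}\Big).$$
The $s_m$ form a geometric sequence in $[s,1]$, and $\kappa<1$. So the sum is bounded if $\kappa<1/\tau$, and it is at most $Cs^{1/\tau-\kappa}$ if $\kappa>1/\tau$.

*Condition (III).* Fix a finite $T$. The nondecreasing function $\theta\mapsto\sum_{t\le n}H_tq_t(\cdot,\theta)$ has values in $[-Cn,Cn]$. Cut this range into $2^{J-1}$ equal intervals, and keep the least and the greatest element of $T$ in each nonempty preimage. List these points, with repetitions if necessary, as $x_0\le\dots\le x_{2^J-1}$. They bracket $T$ as in Lemma 1(d), with $W\le Cn2^{-J}$.

We use the dyadic decomposition from the Rademacher–Menshov theorem. Each $q(x_l)-q(x_0)$ is a sum of increments $q(x_{(h+1)2^j})-q(x_{h2^j})$, at most one for each $j<J$. For fixed $j$ these increments are nonnegative and add up to at most $2w_t$, so Lemma 1(c) applies with $\beta=2$. Hence $\Phi_n(\varepsilon)/n\le C2^{-J}+(2J+1)s$. Take $2^{-J}$ of the order of $s$. ∎

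**Proof of Theorem 2(b).** An *$s$-example with gain $G$* consists of a probability space $(Z,H)$, a function $|q|\le1$ satisfying the condition in question with all constants equal to one, and finitely many equally likely probability densities $p_x$ with average one. We require
$$\operatorname{ave}_x|H((p_x-1)f)|\le s\quad\text{for all }|f|\le1,$$
and that each $x$ admits a $\theta$ with $|H((p_x-1)q(\cdot,\theta))|\ge G$. We first construct $s$-examples with gain $\phi(s)/C$ for all $s\le1$. The case $d<2\alpha$ of (I) need not be considered.

*Trigonometric examples.* Let $z=(k_j,u_j)_{j\le J}$ have independent components. The $u_j$ are uniform on $[0,1]$. The $k_j$ have laws $\nu_j$ with disjoint finite supports in $\{1,2,\dots\}^d$. Put $\chi_j(\theta)=\cos2\pi(k_j\cdot\theta+u_j)$ and
$$q(z,\theta)=c_0\sum_j|k_j|^{-\alpha}\chi_j(\theta),\qquad p_x(z)=1+\sum_j\lambda_j\chi_j(x),$$
where $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Let $x$ range over a regular grid in $[0,1)^d$, so fine that the characters $e^{2\pi ik\cdot x}$ involved are orthonormal and have mean zero.

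Put $\hat f_j(k)=\mathrm E[fe^{2\pi iu_j}\mid k_j=k]$. Then
$$H((p_x-1)f)=\operatorname{Re}\sum_{j,k}\lambda_j\nu_j(k)\hat f_j(k)e^{2\pi ik\cdot x}.$$
We have $|\hat f_j(k)|\le1$, and $\sum_{j,k}\nu_j(k)|\hat f_j(k)|^2\le1$ by Bessel's inequality. By orthonormality in $x$, and by choosing $\theta=x$, we may take
$$s^2=\min\Big\{\sum_{j,k}\lambda_j^2\nu_j(k)^2,\ \max_{j,k}\lambda_j^2\nu_j(k)\Big\},\qquad G=\frac{c_0}2\sum_{j,k}\lambda_j\nu_j(k)|k|^{-\alpha}.$$
For a large integer $N$ make the following choices.

| Case | Choice | Order of $s$ | Lower order of $G$ |
|---|---|---|---|
| $d>2\alpha$ | $J=\lambda_1=1$, $\nu_1$ uniform on $\{1,\dots,N\}^d$ | $N^{-d/2}$ | $N^{-\alpha}$ |
| $d=2$, $\alpha=1$ | $J=\lambda_1=1$, $\nu_1(k)\propto\lvert k\rvert^{-1}$ on $\{1,\dots,N\}^2$ | $\sqrt{\log N}/N$ | $(\log N)/N$ |
| $d=1$, $\alpha=\frac12$ | $J=N$, $\lambda_j=2^{(j-N)/2}/4$, $\nu_j$ uniform on the integers in $[2^j,2^{j+1})$ | $2^{-N/2}$ | $N2^{-N/2}$ |

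We have $|\chi_j(\theta)-\chi_j(\theta')|\le\min\{2,2\pi|k_j||\theta-\theta'|\}$. Hence $|q|\le1$ and (I) hold with a constant $c_0>0$ independent of $N$. In the last row this follows by summing two geometric series.

*Condition (II).* If $2\alpha/d<\kappa$, use the first row with $b\equiv1$. Otherwise proceed as follows. With probability $N^{-\alpha p}$ draw $z$ as in the first row, keep $p_x$, and put $q=\chi_1/(2\pi\sqrt d)$ and $b=N^\alpha$. With the remaining probability let $z$ be an extra point at which $q=b=0$ and $p_x=1$. Then $H(b>y)\le y^{-p}$ for all $y>0$, $s=N^{-\alpha p-d/2}$, and $G$ is of order $N^{-\alpha p}=s^\kappa$.

*Condition (III).* Let $H$ be uniform on $Z=\Theta=[0,1]$ and let $q(z,\theta)=\mathbf 1(z\le\theta)$. Divide $Z$ into $N$ equal cells. For $x=(i,\pm)$ let $p_x=1\pm(l-i)^{-1}$ on cell $l\ne i$, and $p_x=1$ on cell $i$. This kernel is familiar from Menshov's examples of divergent orthogonal series. By Hilbert's inequality, the matrix with entries $(l-i)^{-1}$ and zero diagonal has operator norm at most $\pi$. We may therefore take $s=\pi/N$. On one side of cell $i$, the integral of $p_x-1$ has modulus at least $(\log N)/(CN)$. The gain is thus at least of order $(\log N)/N$.

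In each case consecutive values of $s$ have bounded ratios. So $s$-examples with gain $\phi(s)/C$ exist for all $s\in(0,1]$.

*Combining the examples.* Choose $n_j\uparrow\infty$ with $n_j\phi(r_{n_j})\ge4^ja_{n_j}$, and take an $r_{n_j}$-example on $(Z_j,H^j)$ for each $j\ge1$. Let $Z$ be the disjoint union of the $Z_j$, let $H=\sum_j2^{-j}H^j$, and define $q$ piecewise. Assumption 1 and the condition in question are preserved.

Extend the densities of the $j$th example by one outside $Z_j$, and use them for all $t\le n_j$. Since $\max_{m\le n_j}m/c_m=1/r_{n_j}$, this is a perturbation of order $n_j$ and size $2^{-j}$. Its gain is $2^{-j}n_j\phi(r_{n_j})/C\ge2^ja_{n_j}/C$. Lemma A4 with $\lambda_0=\infty$ completes the proof. ∎
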